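# The Minimum Size of Approximations to Robust Semidefinite Programming with Large Matrices

Claude

*Autonomous unpublished manuscript*

Robust semidefinite programming is considered for an $m\times m$ matrix inequality that depends polynomially, with a fixed degree $d\ge2$, on a parameter in a fixed $p$-dimensional polytope. The question is how small a conservative semidefinite approximation of accuracy $\epsilon$ can be, where size means the sum of the orders of its matrix inequalities. For every $p$ and all $m\ge\epsilon^{-1/2}$, the minimum size is shown to be
$$m\,\epsilon^{-(p-1)/2}$$
up to a factor $O(\log^p(1/\epsilon))$. This size is attained by dividing the parameter region in all directions but one. The lower bound is unconditional and allows arbitrary auxiliary variables. For affine dependence on a $p$-dimensional ellipsoid with $p\ge2$, the corresponding exponent is $(p-2)/2$. Two results limit what adaptive division can gain in the worst case. One is unconditional and uses exponentially large matrices. The other applies to all algorithms for $p\ge3$ under the strong exponential time hypothesis.

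**Keywords:** robust semidefinite programming, linear matrix inequalities, region division, approximation, extension complexity, lower bound.

## 1. Introduction

A robust semidefinite programming (robust SDP) problem requires a linear matrix inequality (LMI) to hold for every value of an uncertain parameter [2]. In practice this constraint is replaced by a sufficient condition made of finitely many LMIs. For polynomial parameter dependence, such conditions can be made arbitrarily accurate by means of the Kalman–Yakubovich–Popov lemma [4], Pólya's theorem [20], sums of squares (SOS) [21], or a division of the parameter region [17].

All of these become expensive at high accuracy. Let $m$ be the order of the uncertain LMI and $p$ the number of parameters. The error bound of Oishi [17] guarantees error $\epsilon$ with LMIs of total order $O(m\epsilon^{-p})$. On a $p$-dimensional sphere, the SOS analysis of Fang–Fawzi [7] gives $O(m\epsilon^{-p/2})$. Oishi asked whether this rapid growth can be suppressed and suggested that it may be inevitable. He also proposed an adaptive division, without a guarantee on its complexity.

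NP-hardness does not answer the question, because it says nothing about a fixed $p$. Counting grid points does not answer it either, because auxiliary variables can replace a grid by something exponentially smaller. A disc, for instance, is approximated within $\epsilon$ by a lifted linear program of size $O(\log(1/\epsilon))$ [3].

This paper answers the question for large matrices. Fix a $p$-dimensional polytope and a degree $d\ge2$, and let $N(m,\epsilon)$ be the least size of any conservative SDP approximation of accuracy $\epsilon$. We prove that, for small $\epsilon$ and all $m\ge\epsilon^{-1/2}$,
$$
c\,\frac{m\,\epsilon^{-(p-1)/2}}{\log^p(1/\epsilon)}\;\le\;N(m,\epsilon)\;\le\;C\,m\,\epsilon^{-(p-1)/2}. \tag{1}
$$
Thus one parameter is free, and each further parameter costs a factor $\epsilon^{-1/2}$. The upper bound comes from a division into long thin subregions, so no SDP approach improves on region division by more than a logarithmic factor in this range.

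Some condition on $m$ is needed. For scalar polynomials on a cube, the SOS rate announced in [22] gives size $O(\epsilon^{-p/4})$, which is smaller than (1) when $p\ge3$. For $m<\epsilon^{-1/2}$ we obtain the lower bound $c\,m^p/\log^p m$, and we do not determine the exponent for fixed $m$.

Earlier lower bounds are of a different kind. Scheiderer [19] showed that cones of nonnegative polynomials generally have no exact SDP representation, and Averkov [1] bounded the order of the individual LMIs in exact representations. Quantitative bounds are known when the dimension grows: see Lee–Raghavendra–Steurer [15], Kothari–Lin [13] and Pelleriti–Pokutta [18] for combinatorial problems, and Gharibian–Hecht–Rudolph [8] for separable states.

From [15] we take the use of pattern matrices and the principle that a factor of small entropy is close to a square of low degree. From [13] we take the idea of applying noise to a factor and estimating the Fourier moments of a square root. The bounds in those papers lose a constant factor in the exponent, which (1) cannot afford. Two further ingredients are used here. The first is a quadratic robust LMI of order $O(q)$ that contains a pattern matrix with $q^p$ columns at accuracy $q^{-2}$. The second is a factorization bound in terms of a log-determinant rather than the order of the factors. It keeps the full exponent and adds up over diagonal blocks, which gives the exact dependence on $m$.

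Section 2 defines approximations and their size. Section 3 gives the upper bound. Section 4, the main part of the paper, gives the lower bound. Section 5 treats adaptive division, Section 6 treats semialgebraic and ellipsoidal regions, and Section 7 concludes.

We write $\overline\sigma(A)$ for the maximum singular value, $\|A\|_{\mathrm F}$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm or the cardinality. The relations $\succeq$ and $\succ$ refer to the semidefinite order on real symmetric matrices. The symbol $\mathbb E$ denotes the uniform average over a finite set. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$ or $\epsilon$.

## 2. Approximations and Their Size

We consider the problem
$$
P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq O,\quad F(x,\theta)\succeq O\quad(\forall\theta\in\Theta),
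$$
where $E$ and $F$ are affine in $x$, and $F$ is an $m\times m$ matrix polynomial in $\theta$ of total degree at most $d$. Until Section 6, the region $\Theta\subset\mathbb R^p$ is a convex polytope with a nonempty interior.

Let $\mathcal F_m$ be the space of symmetric $m\times m$ matrix polynomials $F(\theta)=\sum_\alpha F_\alpha\theta^\alpha$ of degree at most $d$. Its norm is $\|F\|:=\max_\alpha\overline\sigma(F_\alpha)$.

**Definition 1.** An *approximation of size $N\ge1$* is a set
$$
\mathcal A=\{F\in\mathcal F_m \mid L(F,w)\succeq O,\ L_0(F,w)=0\ \text{ for some } w\},
$$
where $w$ is a real vector of any dimension, $L$ and $L_0$ are affine, and $L$ takes $N\times N$ symmetric values. It has *accuracy* $\epsilon$ if the following two conditions hold.

(a) Every $F\in\mathcal A$ satisfies $F(\theta)\succeq O$ on $\Theta$.

(b) Every $F$ with $\|F\|\le1$ and $F(\theta)\succeq\epsilon I$ on $\Theta$ belongs to $\mathcal A$.

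The least size of an approximation of accuracy $\epsilon$ is denoted by $N(m,\epsilon)$. □

Several LMIs are regarded as one block-diagonal LMI, so their orders add. Variables and equations are not counted.

**Example 2.** For a fixed division, the vertex inequalities of [17] are affine in the coefficients of $F$ and in the auxiliary matrices. They therefore define an approximation. So does an SOS condition with fixed bases and multipliers, where $w$ consists of the Gram matrices, and so does any combination of the two. □

Accuracy is equivalent to an error bound on optimal values. Let $P(\mathcal A)$ be the problem with the robust constraint replaced by $F(x,\cdot)\in\mathcal A$. Let $P_\epsilon$ be the problem with the constraint $F(x,\theta)\succeq\epsilon I$. If $F$ is scaled so that $\|F(x,\cdot)\|\le1$ at a minimizer of $P_\epsilon$, then (a) and (b) give
$$\inf P\le\inf P(\mathcal A)\le\min P_\epsilon .$$
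Under the assumptions of [17], the outer terms differ by $O(\epsilon)$. The converse is as follows.

**Remark 3.** Take the problem $P$ in which $x$ lists the coefficients of $F$ and $E(x)\succeq O$ expresses $\|F\|\le2$. Suppose that a conservative SDP, with projected feasible region $\mathcal A$, has error at most $\epsilon\le1/2$ for every objective of dual norm one. Put $C_\Theta:=\max_\Theta\sum_\alpha|\theta^\alpha|$.

If $\|F\|\le1$ and $F(\theta)\succeq2C_\Theta\epsilon I$ on $\Theta$, the ball of radius $2\epsilon$ around $F$ is feasible for $P$. Comparison of support functions shows that the ball of radius $\epsilon$ around $F$ lies in the closure of $\mathcal A$. Hence $F\in\mathcal A$ by convexity, and $\mathcal A$ has accuracy $2C_\Theta\epsilon$. Our lower bound thus applies to the optimal values of one robust SDP problem with a varying objective. □

## 3. A Division into Thin Subregions

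The upper bound combines two familiar facts: interpolation has a second-order error, and one parameter can be treated exactly. The latter is the matrix Markov–Lukács theorem.

**Proposition 4** (Dette–Studden [6])**.** *A symmetric $m\times m$ matrix polynomial $R(t)$ of degree at most $2r+1$ is positive semidefinite on $[0,1]$ if and only if*
$$R(t)=M(t)^{\mathrm T}[\,tZ_1+(1-t)Z_2\,]M(t),\qquad M(t):=[I_m\ \ tI_m\ \cdots\ t^rI_m]^{\mathrm T},$$
*for some $Z_1,Z_2\succeq O$.*

Positivity along a polynomial arc of bounded degree therefore costs size $O(m)$. We use subregions that are long in one direction and impose the constraint on their long edges.

**Theorem 5.** *For all $m\ge1$ and $0<\epsilon\le1$, we have $N(m,\epsilon)\le Cm\epsilon^{-(p-1)/2}$, where $C$ depends only on $\Theta$ and $d$.*

*Proof.* Triangulate $\Theta$. A simplex with vertices $v_0,\dots,v_p$ is the image of $[0,1]^p$ under
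$$\phi(u)=v_0+u_1(v_1-v_0)+u_1u_2(v_2-v_1)+\dots+u_1\cdots u_p(v_p-v_{p-1}).$$
There is $C_1\ge1$, independent of $m$, such that $\overline\sigma(\partial^2F(\phi(u))/\partial u_i^2)\le C_1$ for all these maps, all $i$ and $u$, and all $\|F\|\le1$.

Put $q:=\lceil(pC_1/\epsilon)^{1/2}\rceil$. Define $\mathcal A$ by $-I\preceq F_\alpha\preceq I$ for all $\alpha$, together with
$$
F(\phi(u',t))\succeq\tfrac34\epsilon I\qquad(\forall t\in[0,1]) \tag{2}
$$
for each $\phi$ and each $u'\in\{0,1/q,\dots,1\}^{p-1}$. By Proposition 4, the size is $O(mq^{p-1})$. Condition (b) is immediate.

To check (a), fix $t$ and a unit vector $e$. Interpolate $e^{\mathrm T}F(\phi(u',t))e$ multi-affinely in $u'$ on each grid cell. The interpolant is a convex combination of grid values, so it is at least $3\epsilon/4$. Interpolating one variable at a time shows that the error is at most $(p-1)C_1/(8q^2)\le\epsilon/8$. Hence $F(\theta)\succeq O$ on $\Theta$. □

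## 4. A Lower Bound on the Size

An approximation gives a positive semidefinite factorization of the values $e^{\mathrm T}F(\theta)e$. We show that a certain array of numbers has no small factorization, and then construct robust LMIs whose values form that array.

Throughout this section, $s\ge1$ is a fixed integer and $k:=2s+1$. We take $s=p$ in the main theorem.

### 4.1. Preliminary results

The first lemma is a standard form of the factorization theorem of Gouveia–Parrilo–Thomas [9].

**Lemma 6.** *Let $\mathcal A\neq\emptyset$ have size $N$. There are positive semidefinite matrices $X(F)$ and $B(\lambda)$ of order $N+1$ such that $\lambda(F)=\operatorname{tr}X(F)B(\lambda)$ for every $F\in\mathcal A$ and every linear functional $\lambda$ that is nonnegative on $\mathcal A$.*

*Proof.* Restrict $(F,w)$ to the affine hull of the feasible set. The kernel of $L$ at a relative interior point is annihilated by $L$ throughout this hull. After removal of this kernel, the LMI is strictly feasible. SDP duality then gives $B\succeq O$ and $b\ge0$ with $\lambda(F)=\operatorname{tr}L(F,w)B+b$ for all feasible $(F,w)$. Choose one $w$ for each $F$, and put $X(F):=\operatorname{diag}(L(F,w),1)$ and $B(\lambda):=\operatorname{diag}(B,b)$. □

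**Proposition 7** (Grigoriev [10], Laurent [14])**.** *For odd $k\ge3$, the function $(z_1+\dots+z_k)^2-1$ on $\{-1,1\}^k$ is not a sum of squares of polynomials of degree at most $(k-1)/2$.*

Put
$$f(z):=\frac{(z_1+\dots+z_k)^2-1}{2k^2},$$
so that $0\le f\le1/2$ on $\{-1,1\}^k$. Let $\Sigma$ be the cone of functions on $\{-1,1\}^k$ that are sums of squares of polynomials of degree less than $s$. This cone is closed, because the trace of a Gram matrix in the multilinear monomial basis equals the mean of the function. Hence
$$
\Delta:=\min_{g\in\Sigma}\mathbb E_z|f(z)-g(z)| \tag{3}
$$
satisfies $0<\Delta\le1/2$. It depends only on $s$.

We also use the relative entropy of positive definite matrices,
$$D(A\|M):=\operatorname{tr}(A\log A-A\log M-A+M)\ge0,$$
and the nonnegative scalar functions
$$\varphi(t):=t\log t-t+1,\qquad \psi(t):=t-1-\log t .$$

**Proposition 8.** *For positive definite $M,Y,A,A'$ and for $t>0$,*
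$$D(M^{1/2}YM^{1/2}\|M)\le\operatorname{tr}M\varphi(Y), \tag{4}$$
$$\operatorname{tr}(A-A')(\log A-\log A')\ge4\|A^{1/2}-A'^{1/2}\|_{\mathrm F}^2, \tag{5}$$
$$t\le2\psi(t)+2,\qquad \varphi(t)\le(1+\max\{0,\log t\})\,\psi(t). \tag{6}$$

*Proof.* Inequality (4) is due to Hiai–Petz [11]. It also follows from the joint convexity and homogeneity of $D$ [16]. Indeed, let $Y=\sum_i t_i\Pi_i$ be the spectral decomposition and put $M_i:=M^{1/2}\Pi_iM^{1/2}$. The left-hand side is at most $\sum_iD(t_iM_i\|M_i)=\sum_i\varphi(t_i)\operatorname{tr}M_i$, where each term is evaluated on the range of $M_i$.

For (5), expand both sides with the spectral projections of $A$ and $A'$. The weights $\operatorname{tr}\Pi_i\Pi_j'$ are nonnegative, so it suffices to treat scalars. The scalar case is the Cauchy–Schwarz inequality for $\int t^{-1/2}\,dt$.

The first part of (6) follows from $\log t\le t/2$. For $t\le1$, the second part follows from $\varphi''\le\psi''$, since both functions and their first derivatives vanish at $1$. For $t=e^u\ge1$, compare the coefficients of $\varphi=\sum_{i\ge2}(i-1)u^i/i!$ with those of $(1+u)\psi=(1+u)\sum_{i\ge2}u^i/i!$. □

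### 4.2. Factorizations of a pattern matrix

Let $\Lambda$ be a finite set and $\Omega$ a nonempty family of $k$-tuples of distinct elements of $\Lambda$. We call $\Omega$ a *packing* if each $s$-element subset of $\Lambda$ lies in at most one tuple. For $y\in\{-1,1\}^\Lambda$ and $a\in\Omega$, let $y_a\in\{-1,1\}^k$ be the subvector indexed by $a$.

The order of the matrices does not appear in the next lemma.

**Lemma 9.** *Let $\Omega$ be a packing and $\nu>0$. Suppose that $Y(y)\succ O$ and $B_a\succeq O$ satisfy*
$$\mathbb E_yY(y)=I,\qquad-\mathbb E_y\log\det Y(y)\le\nu,\qquad|\operatorname{tr}Y(y)B_a-f(y_a)|\le\Delta/2$$
*for all $y$ and $a$. Then $|\Omega|\le C\nu\log^s(2+\nu)$, where $C$ depends only on $s$.*

*Proof.* Put $\eta:=\Delta/(2k+14)$ and $\mu:=\nu/\eta$. The assumptions give $\operatorname{tr}Y(y)B_a\le1$. Averaging over $y$ gives $\operatorname{tr}B_a\le1$.

*Step 1: scaling.* We have $\mathbb E_y\operatorname{tr}\psi(Y(y))=-\mathbb E_y\log\det Y(y)\le\nu$. Thus $\operatorname{tr}\psi(Y(y))>\mu$ for at most a fraction $\eta$ of the points $y$. Replace $Y(y)$ by $I$ at those points. After this change,
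$$
\operatorname{tr}\psi(Y(y))\le\mu,\qquad 0\le\operatorname{tr}Y(y)B_a\le1,\qquad \mathbb E_y|\operatorname{tr}Y(y)B_a-f(y_a)|\le\frac\Delta2+\eta. \tag{7}
$$
By (6), we also have $Y(y)\preceq(2\mu+2)I$. Define
$$M:=\mathbb E_aB_a+\mu^{-1}I,\qquad A(y):=M^{1/2}Y(y)M^{1/2},\qquad\widetilde B_a:=M^{-1/2}B_aM^{-1/2}.$$
Then $\operatorname{tr}A(y)\widetilde B_a=\operatorname{tr}Y(y)B_a$ and
$$
\mathbb E_a\widetilde B_a\preceq I,\qquad\widetilde B_a\preceq M^{-1}\preceq\mu I. \tag{8}
$$

Put $h:=1+\log(2\mu+2)$. Since $\varphi(Y)\preceq(h-1)Y+I$, we have $\operatorname{tr}B_a\varphi(Y)\le h$. By (6) and (7), we have $\mu^{-1}\operatorname{tr}\varphi(Y)\le h$. Hence (4) gives
$$
D(A(y)\|M)\le2h\qquad\text{for every }y. \tag{9}
$$

*Step 2: noise.* Let $A_t(y)$ be the expectation of $A$ after each coordinate of $y$ is flipped independently with probability $(1-e^{-t})/2$. Write $y^{(i)}$ for $y$ with the $i$th coordinate flipped. Then $A_t(y)\succ O$ and
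$$\frac{d}{dt}A_t(y)=-\frac12\sum_i\,[A_t(y)-A_t(y^{(i)})].$$
The average $\mathbb E_yA_t(y)$ does not depend on $t$. Therefore (5) yields
$$
\begin{aligned}
\frac d{dt}\mathbb E_yD(A_t(y)\|M)
&=-\frac14\sum_i\mathbb E_y\operatorname{tr}[A_t(y)-A_t(y^{(i)})][\log A_t(y)-\log A_t(y^{(i)})]\\
&\le-\sum_i\mathbb E_y\|A_t(y)^{1/2}-A_t(y^{(i)})^{1/2}\|_{\mathrm F}^2 .
\end{aligned}
$$
By (9) and $D\ge0$, the last sum is at most $2h/\eta$ for some $t\in[0,\eta]$. Fix this $t$ and expand
$$H(y):=A_t(y)^{1/2}=\sum_{S\subset\Lambda}H_S\prod_{i\in S}y_i .$$
By Parseval's identity, that sum equals $4\sum_S|S|\,\|H_S\|_{\mathrm F}^2$. In particular,
$$
\sum_S|S|\,\|H_S\|_{\mathrm F}^2\le h/\eta. \tag{10}
$$

Put $g_a(y):=\|H(y)\widetilde B_a^{1/2}\|_{\mathrm F}^2=\operatorname{tr}A_t(y)\widetilde B_a$, which lies in $[0,1]$. The noise is a contraction in $L^1$, and it changes $y_a$ with probability at most $k\eta$. Hence (7) gives
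$$
\mathbb E_y|g_a(y)-f(y_a)|\le\Delta/2+(k+1)\eta. \tag{11}
$$

*Step 3: truncation.* Put $\kappa:=h/\eta^3$. Let $H^a(y)$ consist of the terms of $H(y)$ with $|S|\le\kappa$ and $|S\cap a|<s$, and put
$$r_a^2:=\mathbb E_y\|[H(y)-H^a(y)]\widetilde B_a^{1/2}\|_{\mathrm F}^2 .$$
Since $\Omega$ is a packing, a given $S$ satisfies $|S\cap a|\ge s$ for at most $|S|^s$ tuples $a$. Apply Parseval's identity. Use the first inequality of (8) for $|S|>\kappa$ and the second for $|S|\le\kappa$. With (10), we obtain
$$
\mathbb E_ar_a^2\le\sum_{|S|>\kappa}\|H_S\|_{\mathrm F}^2+\frac\mu{|\Omega|}\sum_{|S|\le\kappa}|S|^s\|H_S\|_{\mathrm F}^2
\le\eta^2+\frac{\mu\kappa^s}{|\Omega|}\,\eta^2 .
$$

Suppose that $|\Omega|\ge\mu\kappa^s$. Then $r_a^2\le2\eta^2$ for some $a$. For this $a$, put $g(y):=\|H^a(y)\widetilde B_a^{1/2}\|_{\mathrm F}^2$. The Cauchy–Schwarz inequality gives $\mathbb E_y|g-g_a|\le r_a(2+r_a)\le5\eta$. Together with (11),
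$$\mathbb E_y|g(y)-f(y_a)|\le\Delta/2+(k+6)\eta<\Delta .$$
However, once the coordinates outside $a$ are fixed, $g$ belongs to $\Sigma$ as a function of $y_a$. This contradicts (3). Hence $|\Omega|<\mu\kappa^s$, which is the assertion. □

Since the log-determinant telescopes, the bound adds up over independent copies.

**Lemma 10.** *Let $\Omega$ be a packing, and let $\mathbf y=(y^1,\dots,y^J)$ range over $(\{-1,1\}^\Lambda)^J$. Suppose that positive semidefinite matrices $X(\mathbf y)$ and $B_{j,a}$ of order $N$ satisfy*
$$|\operatorname{tr}X(\mathbf y)B_{j,a}-f(y^j_a)|\le\Delta/4$$
*for all $\mathbf y$, $j$ and $a$. Then*
$$N\ge c\,\frac{J\,|\Omega|}{\log^s(2+|\Omega|)},$$
*where $c$ depends only on $s$.*

*Proof.* The matrix $\overline X:=\mathbb EX(\mathbf y)$ is nonzero by (3), and its range contains that of every $X(\mathbf y)$. After compression to this range, we may assume $\overline X\succ O$.

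Let $Z_j$ be the conditional expectation of $X(\mathbf y)+(\Delta/4)\overline X$ given $y^1,\dots,y^j$. Then $Z_0=(1+\Delta/4)\overline X$ and $Z_j\succeq(\Delta/4)\overline X$. Hence
$$\sum_{j=1}^J\mathbb E\,[\log\det Z_{j-1}-\log\det Z_j]\le N\log(1+4/\Delta).$$
We can therefore fix $j$ and $y^1,\dots,y^{j-1}$ so that the average of the bracket over $y^j$ is at most $\nu:=(N/J)\log(1+4/\Delta)$.

The matrices
$$Y(y^j):=Z_{j-1}^{-1/2}Z_jZ_{j-1}^{-1/2},\qquad B_a:=Z_{j-1}^{1/2}B_{j,a}Z_{j-1}^{1/2}$$
satisfy the assumptions of Lemma 9. Indeed, $\operatorname{tr}\overline XB_{j,a}\le1$, so the added term changes each trace by at most $\Delta/4$. Thus $|\Omega|\le C\nu\log^s(2+\nu)$. The claim follows by considering the cases $\nu\ge|\Omega|$ and $\nu<|\Omega|$. □

### 4.3. A family of robust LMIs

For an integer $q\ge2$, define
$$\Xi:=\{0,1/q,\dots,(q-1)/q\}^s,\qquad\Lambda:=\{1,\dots,k\}\times\{0,1,\dots,sk^{s-1}q-1\}.$$
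Put $\ell_v:=[1\ \ v\ \cdots\ v^{s-1}]^{\mathrm T}$ for $v=1,\dots,k$. To each $\xi\in\Xi$ we assign the tuple
$$a(\xi):=\big((v,\,q\ell_v^{\mathrm T}\xi)\big)_{v=1}^k .$$
Any $s$ of the vectors $\ell_v$ form a nonsingular Vandermonde matrix, so any $s$ entries of $a(\xi)$ determine $\xi$. Hence $\Omega:=\{a(\xi)\mid\xi\in\Xi\}$ is a packing with $q^s$ tuples, although $|\Lambda|=O(q)$.

We now build a quadratic form with one scalar variable for each element of $\Lambda$, together with auxiliary variables. A penalty suppresses all of them except the $k$ selected by $\xi$.

**Lemma 11.** *Put $m_1:=(s+1)|\Lambda|$. For each $y\in\{-1,1\}^\Lambda$ there is a symmetric matrix polynomial of order $m_1$,*
$$K(y,\xi)=K_0(y)+\sum_{i=1}^s\xi_iK_i+|\xi|^2K_*,$$
*with the following properties.*

(i) *Its coefficients have maximum singular values at most $Cq^2$, where $C$ depends only on $s$.*

(ii) *$K(y,\xi)\succeq O$ for every $\xi\in\mathbb R^s$.*

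(iii) *For each $\xi\in\Xi$ there is a vector $e_\xi$, independent of $y$, such that $|e_\xi|^2\le k(s+1)$ and*
$$e_\xi^{\mathrm T}K(y,\xi)e_\xi=f(y_{a(\xi)})+\frac{\Delta}{2k^2}.$$

*Proof.* The variables are $w_{vt}\in\mathbb R$ and $\zeta_{vt}\in\mathbb R^s$ for $(v,t)\in\Lambda$. Put
$$\alpha_v:=\sum_tw_{vt},\qquad\beta_v:=\sum_ty_{vt}w_{vt},$$
$$R_v:=2\sum_t\Big[q^2|\ell_v|^2\,|\zeta_{vt}-w_{vt}\xi|^2+(q\ell_v^{\mathrm T}\zeta_{vt}-tw_{vt})^2\Big],\qquad R:=\sum_v\big[(\alpha_v-\alpha_1)^2+R_v\big].$$
Let $K(y,\xi)$ be the matrix of the quadratic form
$$
\frac1{2k^2}\Big[\Big(\sum_v\beta_v\Big)^2-(1-\Delta)\alpha_1^2+\frac{41k}\Delta R\Big]. \tag{12}
$$
Its dependence on $\xi$ has the stated form. Property (i) holds because $t=O(q)$ and each sum over $t$ has $O(q)$ terms.

For (iii), let $e_\xi$ have $w_{vt}=1$ and $\zeta_{vt}=\xi$ when $t=q\ell_v^{\mathrm T}\xi$, and zero entries elsewhere. Then $\alpha_v=1$ for all $v$, $R=0$, and $(\beta_v)=y_{a(\xi)}$. Substitution into (12) gives the claim.

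For (ii), fix any $\xi\in\mathbb R^s$. The identity
$$(q\ell_v^{\mathrm T}\xi-t)w_{vt}=q\ell_v^{\mathrm T}(w_{vt}\xi-\zeta_{vt})+(q\ell_v^{\mathrm T}\zeta_{vt}-tw_{vt})$$
shows that $R_v\ge\sum_t(q\ell_v^{\mathrm T}\xi-t)^2w_{vt}^2$. Let $t_v$ be an index nearest to $q\ell_v^{\mathrm T}\xi$ in the allowed range. Then
$$
\sum_{t\ne t_v}(q\ell_v^{\mathrm T}\xi-t)^{-2}\le2\sum_{i\ge1}(i-\tfrac12)^{-2}=\pi^2<10. \tag{13}
$$
With $z_v:=y_{vt_v}$, the Cauchy–Schwarz inequality gives
$$|\beta_v-z_v\alpha_v|\le2\sum_{t\ne t_v}|w_{vt}|\le(40R_v)^{1/2}.$$
Since $k$ is odd, $|\sum_vz_v|\ge1$. Therefore
$$
|\alpha_1|\le\Big|\alpha_1\sum_vz_v\Big|\le\Big|\sum_v\beta_v\Big|+\sum_v|\alpha_v-\alpha_1|+\sum_v(40R_v)^{1/2}\le\Big|\sum_v\beta_v\Big|+(41kR)^{1/2}.
$$
The inequality $(1-\Delta)(b+b')^2\le b^2+b'^2/\Delta$ now shows that (12) is nonnegative. □

### 4.4. The minimum size

**Theorem 12.** *Let $\Theta\subset\mathbb R^p$ be a convex polytope with a nonempty interior, and let $d\ge2$. There are positive constants $c$, $C$ and $\rho_0$, depending only on $\Theta$ and $d$, such that*
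$$c\,\frac{m\,\rho^{p-1}}{\log^p\rho}\le N(m,\epsilon)\le C\,m\,\epsilon^{-(p-1)/2}$$
*whenever $\rho:=\min\{m,\epsilon^{-1/2}\}\ge\rho_0$. In particular, (1) holds for small $\epsilon$ and all $m\ge\epsilon^{-1/2}$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, put $s:=p$ and choose an affine map $\xi(\theta)$ with $\xi(\Theta)\supset[0,1]^s$. For each $\xi\in\Xi$, choose a preimage $\theta_\xi\in\Theta$.

Put $q:=\lfloor c_1\rho\rfloor$, where the constant $c_1>0$ is small enough that $m_1\le m$. Put $J:=\lfloor m/m_1\rfloor$, so that $J\ge cm/q$. For $\mathbf y=(y^1,\dots,y^J)$, define the $m\times m$ matrix polynomial
$$
F_{\mathbf y}(\theta):=\frac1{C_2q^2}\operatorname{diag}\big(K(y^1,\xi(\theta)),\dots,K(y^J,\xi(\theta)),O\big)+\epsilon I. \tag{14}
$$
By Lemma 11(i), the constant $C_2$ can be chosen, independently of $c_1$, so that the first term has norm at most $1/2$. Decrease $c_1$ if necessary so that $C_2c_1^2k(s+1)\le\Delta/8$. Take $\rho_0$ so large that $q\ge2$ and $\epsilon\le1/2$.

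Let $\mathcal A$ have size $N$ and accuracy $\epsilon$. By Lemma 11(ii) and condition (b), every $F_{\mathbf y}$ belongs to $\mathcal A$. Let $e_{j,\xi}$ be the vector $e_\xi$ placed in the $j$th block. By condition (a), the functional
$$\lambda_{j,\xi}(F):=C_2q^2\,e_{j,\xi}^{\mathrm T}F(\theta_\xi)\,e_{j,\xi}$$
is nonnegative on $\mathcal A$. By Lemma 11(iii),
$$
0\le\lambda_{j,\xi}(F_{\mathbf y})-f(y^j_{a(\xi)})=\frac\Delta{2k^2}+C_2q^2\epsilon|e_\xi|^2\le\frac\Delta4. \tag{15}
$$
Lemmas 6 and 10 give
$$2N\ge N+1\ge c\,\frac{Jq^s}{\log^s(2+q^s)}\ge c\,\frac{m\,\rho^{s-1}}{\log^s\rho}.\qquad\square$$

Setting $m=\lceil\epsilon^{-1/2}\rceil$ shows that any construction of size $O(m^{\gamma_1}\epsilon^{-\gamma_2})$ must have $\gamma_1+2\gamma_2\ge p$.

## 5. Adaptive Division

An approximation in Definition 1 is chosen before the polynomial $F$ is known. The adaptive algorithm of [17] chooses its division afterwards, and SOS bases can be selected in the same way. We show that the worst-case exponent is not improved by this freedom when $m$ is unrestricted.

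A *certificate of order $r$* for $F$ is an identity
$$F(\theta)=\sum_{i,j=1}^rB_{ij}(\theta)Z_{ij}\qquad(\forall\theta\in\Theta),$$
where $B(\theta)\succeq O$ is an arbitrary $r\times r$ matrix function and $Z=(Z_{ij})\succeq O$ is a constant matrix with $m\times m$ blocks. Both may depend on $F$.

An SOS representation with nonnegative scalar multipliers is such a certificate, with $r$ equal to the total number of scalar basis functions. A feasible solution of the approximate problem in [17] also gives one. To see this, take the convex combination of the vertex inequalities that represents $\theta$, and multiply it on both sides by the monomial matrix $M(\theta)$ of that paper. Here $r$ is the number of monomials times the number of vertex inequalities.

**Theorem 13.** *Let $\Theta$ be as in Theorem 12. For every sufficiently small $\epsilon$, there is a quadratic matrix polynomial $F$ of order $2^{O(\epsilon^{-1/2})}$, with $\|F\|\le1$ and $F(\theta)\succeq\epsilon I$ on $\Theta$, all of whose certificates have order*
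$$r\ge c\,\frac{\epsilon^{-(p-1)/2}}{\log^p(1/\epsilon)}.$$

*Proof.* Take $s=p$ and $q=\lfloor c_1\epsilon^{-1/2}\rfloor$. Let $F_y$ be the polynomial (14) with $J=1$ and $m=m_1$. Let $F$ be the direct sum of $F_y$ over all $y\in\{-1,1\}^\Lambda$.

Given a certificate for $F$, let $Z^y\succeq O$ be the principal submatrix of $Z$ that belongs to the summand $F_y$. It has order $rm_1$, and
$$e_\xi^{\mathrm T}F_y(\theta_\xi)e_\xi=\operatorname{tr}Z^y\,[B(\theta_\xi)\otimes e_\xi e_\xi^{\mathrm T}].$$
By (15) and Lemma 10, $rm_1\ge cq^p/\log^pq$. Since $m_1=O(q)$, the claim follows. □

For this $F$, consider minimizing a scalar $x$ subject to $xI+F(\theta)\succeq O$ on $\Theta$. The minimum is at most $-\epsilon$. Any division with error less than $\epsilon$ makes $x=0$ feasible and so gives a certificate for $F$. It therefore needs at least $c\,\epsilon^{-(p-1)/2}/\log^p(1/\epsilon)$ vertex inequalities, however it was found.

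For matrices of moderate order we have a conditional result, which covers all algorithms. The strong exponential time hypothesis [12] implies that, for each $\delta>0$, satisfiability of conjunctive normal forms with $n$ variables and $\ell$ clauses cannot be decided in time $2^{(1-\delta)n}(n\ell)^{O(1)}$. We combine the penalty of Lemma 11 with the splitting of variables used by Williams [23].

**Theorem 14.** *Assume the strong exponential time hypothesis, and fix $p\ge3$ and $\Theta=[0,1]^p$. Consider an algorithm that receives a rational $\epsilon>0$ and a rational quadratic $F$ with $\|F\|\le1$, and distinguishes the following two cases:*

- *$F(\theta)\succeq\epsilon I$ for all $\theta\in\Theta$;*
- *$F(\theta)$ has an eigenvalue at most $-\epsilon$ for some $\theta\in\Theta$.*

*If its running time is at most $m^{\gamma_1}\epsilon^{-\gamma_2}$ times a polynomial in the largest bit length of an input number, with $\gamma_1,\gamma_2\ge0$, then $\gamma_1+2\gamma_2\ge p$.*

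*Proof.* Given a formula, split its variables into $p$ groups of $\lceil n/p\rceil$, adding dummy variables if necessary. Number the assignments of each group by $t=0,\dots,q-1$, where $q=2^{\lceil n/p\rceil}$. Let $T_j$ be the set of pairs $(i,t)$ such that assignment $t$ of group $i$ satisfies clause $j$. Consider the quadratic form
$$Q_\theta(w):=\sum_{j=1}^\ell\Big[\Big(w_0-\sum_{(i,t)\in T_j}w_{jit}\Big)^2+\sum_{(i,t)\in T_j}(q\theta_i-t)^2w_{jit}^2\Big],$$
and put $\tau:=1/(1+10p)$.

Suppose that the formula is unsatisfiable. For $\theta\in\Theta$, let $t_i$ be an index nearest to $q\theta_i$. The assignment $(t_1,\dots,t_p)$ violates some clause $j$, so $T_j$ contains no pair $(i,t_i)$. The estimate (13) and the Cauchy–Schwarz inequality, applied to the $j$th term, give $Q_\theta(w)\ge\tau w_0^2$.

Suppose instead that $(t_1,\dots,t_p)$ satisfies the formula. Take $\theta_i=t_i/q$ and $w_0=1$. For each $j$, set $w_{jit_i}=1$ for one pair $(i,t_i)\in T_j$, and set the other variables to zero. Then $Q_\theta(w)=0$ and $|w|^2=\ell+1$.

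Let $F(\theta)$ be the matrix of
$$\frac1{C_3\ell q^2}\Big[Q_\theta(w)-\tau w_0^2+\frac{\tau|w|^2}{2\ell+2}\Big],$$
where the integer $C_3$, depending only on $p$, ensures $\|F\|\le1$. With $\epsilon:=\tau/[C_3\ell q^2(2\ell+2)]$, the two cases of the theorem correspond to unsatisfiable and satisfiable formulas, respectively.

We have $m\le1+p\ell q$, and the input is written in time $q^2(n\ell)^{O(1)}$. Satisfiability is thus decided in time $q^{\max\{2,\gamma_1+2\gamma_2\}}(n\ell)^{O(1)}$. This contradicts the hypothesis if $\gamma_1+2\gamma_2<p$. □

## 6. Other Parameter Regions

Definition 1 makes sense for any compact region. For a semialgebraic region and $d\ge2$, the exponent depends only on the dimension.

**Theorem 15.** *Let $\Theta$ be a compact semialgebraic set of dimension $s\ge1$, and let $d\ge2$ and $\delta>0$. For small $\epsilon$ and all $m\ge\epsilon^{-1/2}$,*
$$c\,\frac{m\,\epsilon^{-(s-1)/2}}{\log^s(1/\epsilon)}\le N(m,\epsilon)\le C_\delta\,m\,\epsilon^{-(s-1)/2-\delta}.$$

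*Proof.* By cell decomposition, some coordinate projection of $\Theta$ to $\mathbb R^s$ has an interior point. Hence there is an affine map with $\xi(\Theta)\supset[0,1]^s$. This is the only property of $\Theta$ used for the lower bound in Theorem 12.

For the upper bound, fix an integer $r\ge\max\{2,1/\delta\}$. By the Yomdin–Gromov lemma [5], $\Theta$ is the union of the images of finitely many $C^r$ maps $\phi:[0,1]^s\to\Theta$. Use these maps, with $s$ in place of $p$, in the proof of Theorem 5.

Cut each curve $t\mapsto\phi(u',t)$ into $O(\epsilon^{-1/r})$ pieces, and replace each piece by its Taylor polynomial of degree $r-1$. With a suitable constant, this changes $F$ by at most $\epsilon/4$ in maximum singular value whenever $\|F\|\le1$. Impose (2) on these polynomial arcs by Proposition 4. Condition (b) still holds. Conversely, the imposed constraints give $F\succeq(\epsilon/2)I$ on the original curves, and interpolation gives (a). The size is $O(m\epsilon^{-(s-1)/2-1/r})$. □

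Affine dependence on a polytope is handled exactly at the vertices. Affine dependence on an ellipsoid, the basic model of Ben-Tal–Nemirovski [2], behaves like quadratic dependence with one parameter fewer.

**Theorem 16.** *Let $\Theta$ be a full-dimensional ellipsoid in $\mathbb R^p$ with $p\ge2$, and let $d=1$. For small $\epsilon$ and all $m\ge\epsilon^{-1/2}$,*
$$c\,\frac{m\,\epsilon^{-(p-2)/2}}{\log^{p-1}(1/\epsilon)}\le N(m,\epsilon)\le C\,m\,\epsilon^{-(p-2)/2}.$$

*Proof.* An affine change of $\theta$ affects only the constants, so let $\Theta$ be the unit ball. Put $s:=p-1$ and
$$\theta^\pm(\xi):=\frac{(2\xi,\ \pm(|\xi|^2-1))}{1+|\xi|^2}.$$

The images of $[-1,1]^s$ under $\theta^+$ and $\theta^-$ cover the unit sphere. An affine $F$ is positive semidefinite on the ball if and only if it is so on the sphere. The two polynomials $(1+|\xi|^2)F(\theta^\pm(\xi))$ are quadratic in $\xi$, linear in $F$, and of norm at most $C\|F\|$. Divide them by $C$ and apply Theorem 5 on $[-1,1]^s$ with accuracy $\epsilon/C$. This gives the upper bound.

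For the lower bound, replace $K(y,\xi(\theta))$ in (14) by the affine matrix
$$(1-\theta_p)K_0(y)+\sum_{i=1}^s\theta_iK_i+(1+\theta_p)K_* .$$
At $\theta^+(\xi)$ it equals $2K(y,\xi)/(1+|\xi|^2)$. It is therefore positive semidefinite on a dense subset of the sphere, and hence on the ball. Take $\theta_\xi:=\theta^+(\xi)$ and multiply $\lambda_{j,\xi}$ by $(1+|\xi|^2)/2$. This factor is at most $(s+1)/2$ on $\Xi$, so the bound $\Delta/4$ in (15) holds after $c_1$ is decreased. The rest of the proof of Theorem 12 is unchanged. □

## 7. Conclusion

For a fixed $p$-dimensional polytope, a fixed degree $d\ge2$, and $m\ge\epsilon^{-1/2}$, the minimum size of a conservative SDP approximation is $m\epsilon^{-(p-1)/2}$ up to a logarithmic factor in $1/\epsilon$. A division into thin subregions attains it. The growth of size with the parameter dimension observed in [17] is thus unavoidable for semidefinite approximations, although the best exponent is less than half of the one guaranteed there.

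Two questions remain open here: whether the logarithmic factor can be removed, and how $N(m,\epsilon)$ behaves when $m$ is much smaller than $\epsilon^{-1/2}$.
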